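# Risk-averse Total-reward MDPs without Transience: The Limits of Reducing EVaR to ERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a transient MDP, the total reward criterion under Entropic Value at Risk (EVaR) reduces to a family of Entropic Risk Measure (ERM) problems and has a stationary optimal policy. We determine how much of this survives without transience. If the cumulative reward is never positive, the reduction loses at most a factor of 2. This factor is tight at every risk level, even when the process merely restarts instead of terminating and every ERM problem is still a linear program with a stationary solution. For such MDPs, a factor of $2+\epsilon$ is achievable in polynomial time, and a factor of $2-\epsilon$ is NP-hard. We also show that comparing the optimal EVaR with a threshold is undecidable and that all finite-memory policies can be suboptimal. These last two results hold with one decision state, restart probability $1/2$, and cumulative rewards in $\{0,-1,-2\}$.

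## 1 Introduction

Entropic Value at Risk (EVaR) is attractive in Markov decision processes (MDPs) because it is coherent and yet reduces to the Entropic Risk Measure (ERM), which admits dynamic programming. One solves the ERM problem for several risk levels $\beta$ and keeps the best policy (Hau et al., 2023; Marthe et al., 2025). Su, Grand-Clément, and Petrik (2024) extend this reduction to the *total reward criterion* (TRC) and conclude that a stationary policy is optimal. They allow rewards of both signs and assume that the MDP is *transient*, meaning that every policy terminates.

We ask how far their result extends beyond transient MDPs. The reduction exchanges a limit over horizons with a supremum over $\beta$. This exchange needs no transience when the rewards have one sign. With mixed signs, however, a policy can profit from making different values of $\beta$ relevant at different horizons.

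Our main contribution is the exact price of the exchange. When the cumulative reward is never positive, the reduction is accurate to a factor of 2, and no smaller factor is valid. No other polynomial-time method guarantees a smaller factor unless P = NP, and no algorithm at all solves the problem exactly.

The lower bounds hold in *restart MDPs*, which return to the initial state with a fixed probability in each step and earn zero total reward between returns. In these MDPs, the returns are bounded, every stationary policy mixes geometrically, and ERM is solved by a small linear program. The difficulty is therefore due to EVaR itself. Table 1 compares the two settings.

| Risk measure | MDP | Loss of stationary policies | Computation |
|---|---|---|---|
| ERM | transient | none | linear program |
| EVaR | transient | none | any precision from finitely many linear programs |
| ERM | restart | none | linear program |
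| EVaR | restart | **factor 2, tight** | **$2+\epsilon$ in P, $2-\epsilon$ NP-hard, exact threshold undecidable** |

*Table 1: The total reward criterion with and without transience. The first two rows are due to Su et al. (2024).*

We know of no earlier analysis of EVaR-TRC with mixed-sign rewards and without transience. Baier et al. (2024) treat ERM without transience for non-negative rewards, and Baier et al. (2025) study multiplicative rewards with the limit inside the expectation. Frisch et al. (2026) recommend ERM on axiomatic grounds and leave EVaR for future work.

The closest technical work views an MDP as generating a sequence of state distributions (Doyen et al., 2019). Doyen and van den Bogaard (2022) show that deciding whether the limit inferior of a target's probability can be made positive is coNP-complete. Such linear criteria are easy in restart MDPs. Akshay et al. (2018) handle convex constraints on the distribution by a fixed-point argument, but EVaR constraints are not convex in the distribution. Korthikanti et al. (2010) prove undecidability for temporal specifications that are part of the input. Here the only specification is one fixed risk measure.

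**Notation.** Random variables carry a tilde. The set of distributions on a finite set $\mathcal A$ is $\Delta_{\mathcal A}$, and $\langle z,f\rangle=\sum_a z(a)f(a)$. We fix $\alpha\in(0,1)$ and write $\ell:=\log(1/\alpha)$, so that $\ell\ge1-\alpha$. In computational statements, $\alpha$ and all probabilities are rational, and rewards are integers written in unary.

## 2 Background on risk-averse MDPs

**Markov Decision Processes.** An MDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, transition probabilities $p(s,a,s')$, rewards $r(s,a,s')$, and an initial distribution $\mu$. The sets $\Pi_{\rm HR}$, $\Pi_{\rm SR}$, and $\Pi_{\rm SD}$ contain the history-dependent randomized, stationary randomized, and stationary deterministic policies. A policy has *finite memory* if a finite-state controller implements it, possibly with random actions and updates. The return at horizon $t$ is
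$$\tilde x_t:=\sum_{k=0}^{t-1}r(\tilde s_k,\tilde a_k,\tilde s_{k+1}).$$
An MDP is transient if every policy in $\Pi_{\rm SD}$ reaches a zero-reward sink almost surely from every state. We replace termination with restarting.

**Definition 2.1.** A *restart MDP* has a state $o$ with $\mu_o=1$, a probability $\lambda\in(0,1)$, and a *level* function $\varphi\colon\mathcal S\to\{0,-1,-2,\dots\}$ with $\varphi(o)=0$, such that
$$p(s,a,o)=\lambda,\qquad r(s,a,s')=\varphi(s')-\varphi(s),\qquad\forall s,a,s'.$$

The rewards can have both signs, and $\tilde x_t=\varphi(\tilde s_t)\le0$. One can read $-\varphi$ as a deposit that is refunded at each restart. Our MDPs start in a single state, whereas Su et al. assume $\mu>0$ to simplify the treatment of infinite values. All values in a restart MDP are finite.

**Monetary risk measures.** For $\beta>0$, ERM and EVaR (Ahmadi-Javid, 2012) are
$$\operatorname{ERM}_\beta[\tilde x]=-\beta^{-1}\log\mathbb E e^{-\beta\tilde x},\qquad \operatorname{EVaR}_\alpha[\tilde x]=\sup_{\beta>0}\ \big(\operatorname{ERM}_\beta[\tilde x]-\ell/\beta\big).$$
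Both are monotone and commute with adding constants. ERM is non-increasing in $\beta$.

**Risk-averse MDPs.** Let $g_t(\pi,\beta):=\operatorname{ERM}^\pi_\beta[\tilde x_t]$. The ERM-TRC objective is $g_\infty(\pi,\beta):=\liminf_t g_t(\pi,\beta)$. The EVaR-TRC objective $V$ and the surrogate $U$ used by the reduction are
$$V(\pi):=\liminf_{t\to\infty}\operatorname{EVaR}^\pi_\alpha[\tilde x_t],\qquad U(\pi):=\sup_{\beta>0}\ \big(g_\infty(\pi,\beta)-\ell/\beta\big).$$
Their suprema over $\Pi_{\rm HR}$ are $V^\star$ and $U^\star$. For transient MDPs, Su et al. (2024, Theorem 4.2 and Corollary 4.3) show that $V^\star=U^\star$ and that a policy in $\Pi_{\rm SD}$ attains $V^\star$.

## 3 Approximating EVaR Total Reward Criterion

This section proves that the reduction achieves a factor of 2 and that this factor is optimal. The proofs are in Appendix A.

### 3.1 Reduction to ERM-TRC

The first result applies to every MDP.

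**Theorem 3.1.** *Every $\pi\in\Pi_{\rm HR}$ satisfies $U(\pi)\le V(\pi)$. In addition:*

1. *If $\tilde x_t\le0$ almost surely for all $t$, then $U(\pi)\ge2V(\pi)$.*
2. *If also $g_t(\pi,\beta)$ converges in $[-\infty,0]$ for every $\beta>0$, then $U(\pi)=V(\pi)$.*
3. *If the rewards are all non-negative or all non-positive, then $U(\pi)=V(\pi)$.*

The first part holds because one small value of $\beta$ serves all horizons at once. The idea is related to the comparison of EVaR with Orlicz norms by Ahmadi-Javid and Pichler (2017).

In a restart MDP, ERM-TRC is a standard average-cost problem. Let $\mathcal U$ be the polytope of $u\in\Delta_{\mathcal S\times\mathcal A}$ with $\sum_a u(s',a)=\sum_{s,a}u(s,a)p(s,a,s')$ for all $s'$, and define
$$W(\beta):=\min_{u\in\mathcal U}\ \sum_{s,a}u(s,a)\,e^{-\beta\varphi(s)}.\tag{1}$$

**Proposition 3.2.** *In a restart MDP, $\sup_{\pi\in\Pi_{\rm HR}}g_\infty(\pi,\beta)=-\beta^{-1}\log W(\beta)$, and a policy in $\Pi_{\rm SD}$ attains the supremum. Consequently,*
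$$2V^\star\ \le\ U^\star=\max_{\pi\in\Pi_{\rm SD}}V(\pi)=\max_{\pi\in\Pi_{\rm SR}}V(\pi)\ \le\ V^\star.$$

### 3.2 Algorithm

The function $W$ is non-decreasing. The algorithm uses bisection to approximate the largest $\beta$ with $W(\beta)\le1/\alpha$ and returns the ERM-optimal policy for that $\beta$.

**Proposition 3.3.** *For each $\epsilon\in(0,1)$, a polynomial-time algorithm finds a policy $\pi\in\Pi_{\rm SD}$ with $V(\pi)\ge(2+\epsilon)V^\star$ in any restart MDP.*

### 3.3 Lower Bounds

The next two theorems are the main results of this section.

**Theorem 3.4.** *For each $\alpha\in(0,1)$ and $\epsilon>0$, there is a restart MDP in which some deterministic Markov policy has $\operatorname{EVaR}_\alpha[\tilde x_t]\ge-1-\epsilon$ for all $t$, while every $\pi\in\Pi_{\rm SR}$ has $\operatorname{EVaR}^\pi_\alpha[\tilde x_t]\le-2+\epsilon$ for all large $t$.*

The gap holds at every large horizon, so replacing the limit inferior with a limit superior or a Cesàro average does not remove it. The sign condition in Theorem 3.1 is also necessary for any multiplicative guarantee. Take $\epsilon<1/2$ and prepend one reward of $3/2$. Then $V^\star$ is positive and every stationary policy has a negative value.

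**Theorem 3.5.** *For each rational $\alpha\in(0,1)$ and each $\epsilon\in(0,1/2)$, it is NP-hard to distinguish restart MDPs with $V^\star\ge-1-\epsilon$ from those with $V^\star\le-2+\epsilon$.*

Both proofs use two distributions whose EVaR is about $-1$. One is a sure loss of 1, for which the best $\beta$ is large. The other is a loss of $N\gg1$ with probability $\alpha^N$, for which the best $\beta$ is about $\ell$. Mixing even a little of the second into the first forces $\beta\lesssim\ell$ and lowers the EVaR to about $-2$.

A good policy must therefore expose itself to the two losses at different times. In our MDP, the times of the rare loss must form a hitting set, and the sure loss can be avoided only a limited number of times. Beating the factor 2 then requires a small hitting set.

## 4 Solving EVaR Total Reward Criterion Exactly

This section shows that unlimited computation does not suffice for an exact solution. Call a restart MDP *simple* if $\lambda=1/2$, all levels lie in $\{0,-1,-2\}$, and the action has no effect outside $o$. By Proposition 3.2, ERM-TRC in a simple MDP is solved by picking one action and always playing it. The proofs are in Appendix B.

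**Theorem 4.1.** *For each rational $\alpha\in(0,1)$, it is undecidable whether a given simple restart MDP has $V^\star\ge-1$.*

**Theorem 4.2.** *For each $\alpha\in(0,1)$, there is a simple restart MDP with seven actions in which a Markov policy has $V(\pi)\ge-1$ and every finite-memory policy has $V(\pi)<-1$.*

We outline the argument. Represent a distribution on $\{0,-1,-2\}$ by $q=(q^-,q^+)$, the probabilities of $-2$ and of $0$. Write $\operatorname{EVaR}_\alpha(q)$ for its EVaR, and define the strictly concave function
$$\Phi(x):=\big(\sqrt x+\sqrt{1-\alpha}\big)^2 .$$

**Lemma 4.3.** *Suppose that $q^->0$. If $q^+\ge\Phi(q^-)$, then $\operatorname{EVaR}_\alpha(q)\ge-1$. Conversely, if $q_n\to q$ and $\liminf_n\operatorname{EVaR}_\alpha(q_n)\ge-1$, then $q^+\ge\Phi(q^-)$.*

A proper mixture of distinct points on the graph of $\Phi$ lies below the graph and misses the threshold. This is a strict form of the aversion to randomization studied by Delage et al. (2019). We use it to force discrete choices, while the randomization that remains stores real numbers.

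A *program* is a finite directed multigraph with a nonempty edge set $\mathcal A$, in which each edge has a rational label $(\mathrm{in}(a),\mathrm{out}(a))\in[0,1]^2$. A *run* is an infinite sequence of vertices $v_t$ and distributions $z_t\in\Delta_{\mathcal A}$ with two properties:

- $z_t$ is supported on edges from $v_t$ to $v_{t+1}$.
- The *mismatch* $m_t:=\langle z_t,\mathrm{in}\rangle-\langle z_{t-3},\mathrm{out}\rangle$ is the same for all $t\ge3$.

**Lemma 4.4.** *For every program there is a simple restart MDP with action set $\mathcal A$, computable when $\alpha$ is rational, such that:*

1. *If the program has a run, then a Markov policy has $V(\pi)\ge-1$.*
2. *If $V^\star\ge-1$, then the program has a run.*
3. *If a finite-memory policy has $V(\pi)\ge-1$, then the program has a periodic run.*

Programs can iterate piecewise affine maps. Such maps simulate Turing machines (Koiran et al., 1994), and the existence of an infinite orbit is undecidable (Hooper, 1966; Blondel et al., 2001; Kari, 2007). This gives Theorem 4.1. For Theorem 4.2 we borrow from Kari (1996) the idea of excluding periodic orbits by multiplying by powers of 2 and 3.

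Requiring only that *some* policy terminates does not help. Add to every state an action that enters a sink with reward $\min\varphi-\varphi(s)$. Continuing is at least as good as this action on every path and at every horizon. Hence $V^\star$ is unchanged, and the hardness results apply to MDPs whose sink is always one step away.

## 5 Numerical Example

A seven-state example shows the mechanism. Take $\alpha=3/4$ and $\lambda=1/2$. The states are $o$ and pairs $(j,y)$ with phase $j\in\{0,1\}$ and level $y\in\{0,-1,-2\}$. The action at $o$ selects the first phase, which then alternates until a restart. The level is drawn afresh in each step, from $(1/8,1/8)$ in phase 0 and from $(2/9,7/18)$ in phase 1.

Consider the policy that keeps the phase equal to $t\bmod2$. Its return distribution alternates between $(1/16,9/16)$ and $(1/9,25/36)$. Both points lie on the graph of $\Phi$, so $V^\star\ge-1$. The certifying risk levels alternate between $\beta=\log3$ and $\beta=\log(5/2)$.

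Under any stationary policy, the return distribution converges to a mixture of these two points with weights in $[1/3,2/3]$. By Lemma 4.3, its value is below $-1$.

## 6 Conclusion and Future Work

The reduction from EVaR to ERM is exact under transience or under a sign restriction on the rewards. Without either, it guarantees exactly a factor of 2 for non-positive returns. That factor is the best possible in polynomial time unless P = NP, and the exact problem is undecidable.

Theorem 4.1 concerns exact comparison and does not rule out slow approximation schemes. We leave open the precise complexity of factors between 1 and 2, and whether undecidability persists when $\mu>0$.

## A Proofs of Section 3

### A.1 Proof of Theorem 3.1

For each $\beta$ and $t$, we have $\operatorname{EVaR}^\pi_\alpha[\tilde x_t]\ge g_t(\pi,\beta)-\ell/\beta$. Hence $U(\pi)\le V(\pi)$.

*Part 1.* The case $V(\pi)=-\infty$ is trivial. Otherwise, take any $c$ with $V(\pi)>-c$, and note that $c>0$. For each large $t$, some $\beta_t$ satisfies
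$$g_t(\pi,\beta_t)>-c+\ell/\beta_t.\tag{2}$$
Since $g_t\le0$, this forces $\beta_t>\ell/c$. Monotonicity in $\beta$ gives $g_t(\pi,\ell/c)\ge g_t(\pi,\beta_t)>-c$, and so
$$g_\infty(\pi,\ell/c)\ge-c.\tag{3}$$
Thus $U(\pi)\ge-2c$. Now let $c\downarrow-V(\pi)$.

*Part 2.* Choose a subsequence along which $\beta_t\to\bar\beta\in[\ell/c,\infty]$, and fix $\beta<\bar\beta$. By (2), $g_t(\pi,\beta)>-c+\ell/\beta_t$ for large $t$ in the subsequence. The full sequence $g_t(\pi,\beta)$ converges, so $g_\infty(\pi,\beta)\ge-c+\ell/\bar\beta$. Therefore $U(\pi)\ge-c+\ell/\bar\beta-\ell/\beta$. Let $\beta\uparrow\bar\beta$ and then $c\downarrow-V(\pi)$.

*Part 3.* With non-positive rewards, $g_t$ is non-increasing in $t$ and Part 2 applies. With non-negative rewards, both limits over $t$ are suprema, which commute with the supremum over $\beta$. ∎

### A.2 Proof of Proposition 3.2

Fix any policy. The Cesàro averages of the distributions of $(\tilde s_t,\tilde a_t)$ have a limit point $u$. Averaging the one-step flow equations shows that $u\in\mathcal U$. Hence
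$$\limsup_t\mathbb E^\pi e^{-\beta\varphi(\tilde s_t)}\ \ge\ \sum_{s,a}u(s,a)e^{-\beta\varphi(s)}\ \ge\ W(\beta),$$
which gives $g_\infty(\pi,\beta)\le-\beta^{-1}\log W(\beta)$.

Because $p(s,a,o)=\lambda$, every stationary policy induces a chain with one recurrent class, and that class is aperiodic. Its distribution therefore converges to a unique invariant distribution. In such a unichain MDP, every vertex of $\mathcal U$ is the invariant state-action distribution of a policy in $\Pi_{\rm SD}$ (Puterman, 2005, Section 8.8). An optimal vertex of (1) thus attains the bound.

It follows that $U^\star=\max_{\Pi_{\rm SD}}U$. Part 2 of Theorem 3.1 gives $U=V$ on $\Pi_{\rm SR}$, and Part 1 gives $U^\star\ge2V^\star$. ∎

### A.3 Proof of Proposition 3.3

First compute $p_0:=\min_{u\in\mathcal U}\sum_{s:\varphi(s)<0}\sum_a u(s,a)$ by linear programming. If $p_0=0$, an optimal vertex gives a policy with $g_\infty(\pi,\beta)=0$ for all $\beta$. This policy has $V(\pi)=0$ and is optimal.

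Otherwise, let $R:=\max|\varphi|$ and $\beta^\star:=\sup\{\beta\ge0\mid W(\beta)\le1/\alpha\}$. From $p_0e^\beta\le W(\beta)\le e^{\beta R}$, we get
$$\ell/R\le\beta^\star\le\log\frac1{\alpha p_0}.$$
For every $c>-V^\star$, inequality (3) and Proposition 3.2 give $W(\ell/c)\le1/\alpha$. Hence $\ell/\beta^\star\le-V^\star$.

Bisect over $b=e^\beta\in[1,1+1/(\alpha p_0)]$ until the interval has length at most $\epsilon(1-\alpha)/(4R)$. This takes polynomially many steps. Each step solves (1) with rational coefficients $b^{-\varphi(s)}$ of polynomial size.

Let $b$ be the final left endpoint and $\beta=\log b$. Then $W(\beta)\le1/\alpha$. Since the logarithm is 1-Lipschitz on $[1,\infty)$, we also have $\beta\ge(1-\epsilon/4)\beta^\star$. The ERM-optimal policy for $\beta$ satisfies
$$V(\pi)\ \ge\ -\frac{2\ell}{\beta}\ \ge\ \frac{2V^\star}{1-\epsilon/4}\ \ge\ (2+\epsilon)V^\star.\qquad∎$$

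### A.4 Helper Lemmas

**Lemma A.1.** *Let $\gamma\in(0,1)$, $N\ge6/\gamma$, and $\alpha^{\gamma N}\le\gamma\ell$.*

1. *If $\tilde x\in\{0,-N\}$ and $\mathbb P[\tilde x=-N]\le\alpha^N$, then $\operatorname{EVaR}_\alpha[\tilde x]\ge-\frac{1+\gamma}{1-\gamma}$.*
2. *If $\mathbb P[\tilde x=-1]\ge\alpha^\gamma$ and $\mathbb P[\tilde x=-N]\ge\alpha^{(1+\gamma)N}$, then $\operatorname{EVaR}_\alpha[\tilde x]\le-\frac{2+\gamma}{1+2\gamma}$.*

*Proof.* For Part 1, take $\beta=(1-\gamma)\ell$. Then $\log\mathbb Ee^{-\beta\tilde x}\le\log(1+\alpha^{\gamma N})\le\gamma\ell$, which gives the claim.

For Part 2, write $h(\beta)=\operatorname{ERM}_\beta[\tilde x]-\ell/\beta$. If $\beta\le(1+2\gamma)\ell$, the atom at $-1$ gives
$$h(\beta)\le-1-\frac{(1-\gamma)\ell}{\beta}\le-\frac{2+\gamma}{1+2\gamma}.$$
If $\beta\ge(1+2\gamma)\ell$, the atom at $-N$ gives
$$h(\beta)\le-N+\frac{(1+\gamma)N\ell}{\beta}\le-\frac{\gamma N}{1+2\gamma}\le-2.\qquad∎$$

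**The construction.** Fix $\gamma\in(0,1)$ such that $1/\gamma$ is an integer, $\frac{1+\gamma}{1-\gamma}\le1+\epsilon$, and $\frac{2+\gamma}{1+2\gamma}\ge2-\epsilon$. Let $\mathcal C$ be a nonempty family of nonempty subsets of $\mathbb Z_n$, where $n\ge2$, and let $1\le k\le n$. Let $\tau$ be the least size of a set that meets every member of $\mathcal C$. Put
$$\lambda:=\frac1{4n^2},\qquad\theta:=\frac{\lambda^2}{2n^2|\mathcal C|}.$$
Let $N\ge6/\gamma$ be the least multiple of $1/\gamma$ with $\alpha^{\gamma N}<\min\{\gamma(1-\alpha),\theta\}$. For fixed $\alpha$ and $\gamma$, we have $N=O(\log(n|\mathcal C|))$.

The action set is $\mathbb Z_n$. Every state other than $o$ has a *position* $j\in\mathbb Z_n$ and is of one of three types:

- A *worker* state $(j,i,y)$ has a counter $i\in\{0,\dots,k\}$ and level $y\in\{0,-1\}$.
- A *selector* state $(j,C)$ has a set $C\in\mathcal C$ and level 0.
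- A *probe* state $(j,v,y)$ has a target $v\in\mathbb Z_n$ and level $y\in\{0,-N\}$.

Each step leads to $o$ with probability $\lambda$. Otherwise, the following rules apply.

1. From $o$, action $j$ leads to the worker state $(j,0,0)$ with probability $1-\lambda$. With probability $\lambda$, it leads to $(j,C)$ for a uniformly random $C\in\mathcal C$. From any other state, the position increases by 1 modulo $n$.
2. A worker stays a worker. If its new position is 0, its counter is first reset to 0. Then, if the action is 0 and the counter is below $k$, the worker *rests*: the counter increases and the new level is 0. Otherwise the new level is $-1$.
3. From $(j,C)$, action $v\in C$ leads to a probe with target $v$. Other actions act as a fixed element of $C$. A probe stays a probe and keeps its target.
4. On entering a probe state whose position equals its target, the level is $-N$ with probability $\alpha^N$. In all other cases, a probe's level is 0.

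This restart MDP has size polynomial in $n$ and $|\mathcal C|$.

**Lemma A.2.** *If $\tau\le k$, then a deterministic Markov policy has $\operatorname{EVaR}_\alpha[\tilde x_t]\ge-1-\epsilon$ for all $t$.*

*Proof.* Let $H$ be a hitting set with $|H|\le k$. At $o$ and time $t$, play $(t+1)\bmod n$. Every position at time $t$ then equals $t\bmod n$. At $(j,C)$, select a target in $H\cap C$. As a worker, rest exactly when the next position is in $H$. The counter permits this because $|H|\le k$.

If $t\bmod n\notin H$, no probe is at its target, so $\tilde x_t\ge-1$. If $t\bmod n\in H$, every worker has level 0, and Part 1 of Lemma A.1 applies. ∎

**Lemma A.3.** *Fix any $\pi\in\Pi_{\rm HR}$ and $t\ge1$, and let $I=\{t+2,\dots,t+n+1\}$. Then:*

1. *$\sum_{t'\in I}\mathbb P[\tilde x_{t'}\ne-1]\le3k$.*
2. *At least $\tau$ times $t'\in I$ satisfy $\mathbb P[\tilde x_{t'}=-N]\ge\theta\alpha^N$.*

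*Proof.* Consider the event that $\tilde s_{t+1}$ is a worker and $\tilde s_{t'}\ne o$ for all $t'\in I$. Actions affect neither the restarts nor the choice between worker and selector. Hence $\tilde s_{t+1}$ fails to be a worker with probability at most $2\lambda$, and the event fails with probability at most $(n+2)\lambda$.

On the event, the level at a time in $I$ differs from $-1$ only after a rest. The counter is reset once during $I$, so there are at most $2k$ rests. The sum in Part 1 is therefore at most $2k+n(n+2)\lambda\le3k$.

For Part 2, some action $j$ satisfies $\mathbb P[\tilde s_t=o,\tilde a_t=j]\ge\lambda/n$. For every $C\in\mathcal C$, the state at time $t+1$ is then $(j,C)$ with probability at least $(1-\lambda)\lambda^2/(n|\mathcal C|)$. Conditional on this state, some target $v_C\in C$ is selected with probability at least $1/n$.

Without a restart, the position at time $t'\in I$ is $j+t'-t-1$ modulo $n$, which takes each value in $\mathbb Z_n$ once. At the time when it equals $v_C$,
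$$\mathbb P[\tilde x_{t'}=-N]\ \ge\ \frac{\lambda^2}{n^2|\mathcal C|}(1-\lambda)^{n+1}\alpha^N\ \ge\ \theta\alpha^N .$$
The targets $v_C$ form a hitting set, so they give at least $\tau$ distinct times. ∎

### A.5 Proof of Theorem 3.4

Use the construction with $\mathcal C=\{\{0\}\}$, $k=1$, and $n>3/(1-\alpha^\gamma)$. Lemma A.2 provides the Markov policy.

Under a stationary policy, the distribution of $\tilde x_t$ converges. By Lemma A.3, the limit gives probability at least $1-3/n>\alpha^\gamma$ to $-1$. It also gives probability at least $\theta\alpha^N>\alpha^{(1+\gamma)N}$ to $-N$. Part 2 of Lemma A.1 therefore applies for all large $t$. ∎

### A.6 Proof of Theorem 3.5

We use the following result of Bellare et al. (1993); see also Dinur and Steurer (2014). For every constant $K>1$, it is NP-hard, given $(n,\mathcal C,k)$, to distinguish $\tau\le k$ from $\tau>Kk$. The result is usually stated for set cover, which is the same problem with the incidence matrix transposed.

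Take $K\ge3/(1-\alpha^\gamma)$ and build the MDP of Appendix A.4. If $\tau\le k$, then $V^\star\ge-1-\epsilon$ by Lemma A.2.

Suppose that $\tau>Kk$, and fix any policy and any window $I$. By Part 2 of Lemma A.3, more than $Kk$ times in $I$ have $\mathbb P[\tilde x_{t'}=-N]\ge\alpha^{(1+\gamma)N}$. By Part 1, one of these times also has
$$\mathbb P[\tilde x_{t'}\ne-1]\le3/K\le1-\alpha^\gamma.$$
Lemma A.1 gives $\operatorname{EVaR}_\alpha[\tilde x_{t'}]\le-2+\epsilon$ at that time. Every window contains such a time, so $V^\star\le-2+\epsilon$. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 4.3

For $\tilde x$ distributed according to $q$, let
$$M_q(\beta):=\mathbb Ee^{-\beta(\tilde x+1)}=1+q^-(e^\beta-1)-q^+(1-e^{-\beta}).$$
Then $\operatorname{EVaR}_\alpha(q)+1=\sup_{\beta>0}\beta^{-1}\log(\alpha/M_q(\beta))$.

If $q^+\le q^-$, then $M_q\ge1$ on $[0,\infty)$. Otherwise, $M_q$ has minimum $1-(\sqrt{q^+}-\sqrt{q^-})^2$, attained at $\beta=\frac12\log(q^+/q^-)>0$. Hence $M_q(\beta)\le\alpha$ for some $\beta\ge0$ if and only if $q^+\ge\Phi(q^-)$. Any such $\beta$ is positive, which proves the first claim.

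For the second claim, there are $\epsilon_n\to0$ and $\beta_n>0$ with $M_{q_n}(\beta_n)\le\alpha e^{\beta_n\epsilon_n}$. Since $M_{q_n}(\beta_n)\ge q_n^-e^{\beta_n}$ and $q_n^-\to q^->0$, the sequence $\beta_n$ is bounded. Any limit point $\beta$ satisfies $M_q(\beta)\le\alpha$. ∎

### B.2 Proof of Lemma 4.4

**Points on the curve.** For $\kappa>0$, the point
$$\nu(\kappa):=(1-\alpha)\cdot\big(\kappa^2,(1+\kappa)^2\big)$$
lies on the graph of $\Phi$. Its coordinates sum to less than 1 for small $\kappa$. When their sum reaches 1, the second coordinate exceeds $1/2$. We can therefore fix a rational $\kappa_0>0$ such that $\nu_0:=\nu(\kappa_0)$ has $\nu_0^+>1/2$ and $\nu_0^-+\nu_0^+<1$. Then $\hat\nu:=2\nu_0-(0,1)$ gives positive probability to all three levels.

Assign distinct positive rationals $\kappa_v$ to the vertices of the program, and write $\nu_v:=\nu(\kappa_v)$. Let $\eta>0$ be rational. For an edge $a$ from $v$ to $v'$, define
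$$\begin{aligned}
f_1(a)&=\tfrac12(\nu_v-\nu_0)+(0,\eta\,\mathrm{in}(a)), & f_2(a)&=\tfrac12(\nu_{v'}-\nu_0)-(0,\eta\,\mathrm{in}(a)),\\
f_3(a)&=(0,0), & f_5(a)&=-f_4(a)=(0,\eta\,\mathrm{out}(a)).
\end{aligned}$$
Choose all $\kappa_v$ close enough to $\kappa_0$, and $\eta$ small enough, that every $\hat\nu+2^{j+1}f_j(a)$ is a distribution. Repeated halving finds such a choice.

**The MDP.** A state other than $o$ consists of a *stage* and a level in $\{0,-1,-2\}$. The stages are $(a,j)$ for $a\in\mathcal A$ and $1\le j\le5$, together with an idle stage $*$.

Each step leads to $o$ with probability $1/2$. Otherwise, action $a$ leads from $o$ to stage $(a,1)$, and the stages advance as $(a,1)\to\dots\to(a,5)\to*\to*$ regardless of the action. The level is drawn afresh in each step, from $\hat\nu+2^{j+1}f_j(a)$ at stage $(a,j)$ and from $\hat\nu$ at stage $*$.

**The return distribution.** For any policy, let $z_t$ be the distribution of $\tilde a_t$ conditional on $\tilde s_t=o$. Markov policies realize every sequence $(z_t)$. For $t\ge6$, the process is at $o$ with probability $1/2$ and at stage $(a,j)$ with probability $2^{-j-1}z_{t-j}(a)$. The distribution of $\tilde x_t$ is therefore
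$$q_t=\nu_0+\sum_{j=1}^5\langle z_{t-j},f_j\rangle=\sum_v w_t(v)\,\nu_v+\big(0,\ \eta(m_{t-1}-m_{t-2})\big).\tag{4}$$
Here $m_t$ is the mismatch of the sequence $(z_t)$, and
$$w_t(v):=\tfrac12z_{t-1}(\text{edges leaving }v)+\tfrac12z_{t-2}(\text{edges entering }v).$$
In particular, $q_t^-\ge\min_v\nu_v^->0$. Since $\nu_v^+=\Phi(\nu_v^-)$, we obtain
$$q_t^+-\Phi(q_t^-)=\eta(m_{t-1}-m_{t-2})-J_t,\tag{5}$$
where
$$J_t:=\Phi\Big(\sum_vw_t(v)\nu_v^-\Big)-\sum_vw_t(v)\Phi(\nu_v^-).$$
By strict concavity, $J_t\ge0$, with equality exactly when $w_t$ is concentrated on one vertex. All quantities in (4) and (5) are continuous functions of $z_{t-5},\dots,z_{t-1}$. We use the same formulas for any sequence in the compact space $(\Delta_{\mathcal A})^{\mathbb N}$.

*Part 1.* Play the distributions $z_t$ of a run. Then $J_t=0$ and $m_t$ is constant, so (5) vanishes for all $t\ge6$. Lemma 4.3 gives $V(\pi)\ge-1$.

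*Part 2.* For each $n$, some policy has $\operatorname{EVaR}_\alpha(q_t)\ge-1-1/n$ for all $t$ from some time $t_n\ge6$ on. Shift its sequence $(z_t)$ by $t_n$, and take a pointwise limit along a subsequence of $n$. By Lemma 4.3 and (5), the limit sequence satisfies
$$\eta(m_{t-1}-m_{t-2})\ge J_t\ge0,\qquad\forall t\ge5.\tag{6}$$
Thus $m_t$ is non-decreasing. It is also bounded, so it converges and $J_t\to0$.

Now take a limit point of the shifts of this sequence, as the shift tends to infinity. In the resulting sequence, $m_t$ is constant and $J_t=0$. The equality $J_t=0$ means that there is one vertex that every edge in the support of $z_{t-2}$ enters and every edge in the support of $z_{t-1}$ leaves. After its first four terms are dropped, the sequence is a run.

*Part 3.* Under a finite-memory policy, the state, memory, and action form a finite Markov chain. Hence, for some $D$, the sequence $z_t$ converges along each residue class modulo $D$. If $V(\pi)\ge-1$, the periodic limit sequence satisfies (6) by Lemma 4.3. A periodic non-decreasing sequence is constant, so $m_t$ is constant and $J_t=0$. The limit is a periodic run. ∎

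### B.3 Proof of Theorem 4.1

Hooper (1966) proved that it is undecidable whether a given Turing machine is *immortal*. A machine is immortal if it runs forever from some configuration, where the control state and the contents of the whole two-way infinite tape are arbitrary. By Lemma 4.4, it suffices to construct a program that has a run exactly when a given machine is immortal.

Let the tape alphabet be $\{0,\dots,G-1\}$. For each symbol $\sigma$, let $\psi_\sigma(x):=(2\sigma+x)/(2G)$. The intervals $\psi_\sigma([0,1])$ are disjoint subsets of $[0,1]$. Define two bundles of parallel edges:

- $\mathrm{push}(\sigma)$ has two edges, labeled $(0,\psi_\sigma(0))$ and $(1,\psi_\sigma(1))$.
- $\mathrm{pop}(\sigma)$ has two edges, labeled $(\psi_\sigma(0),0)$ and $(\psi_\sigma(1),1)$.

Since $\psi_\sigma$ is affine, the mean labels of distributions on these bundles are exactly the pairs $(x,\psi_\sigma(x))$ and $(\psi_\sigma(x),x)$, respectively, for $x\in[0,1]$.

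The program has a *main* vertex for each pair of a control state and a scanned symbol. Consider a non-halting pair whose instruction writes $\omega$, enters control state $c$, and moves right. For each symbol $\sigma$, add a three-step path from this pair to $(c,\sigma)$ through two new vertices. Its first step is one edge labeled $(0,0)$, its second is $\mathrm{push}(\omega)$, and its third is $\mathrm{pop}(\sigma)$. For a left move, the second step is $\mathrm{pop}(\sigma)$ and the third is $\mathrm{push}(\omega)$. The second step always handles the left half-tape, and the third handles the right half-tape.

Suppose that the machine is immortal. Encode a half-tape $\sigma_1\sigma_2\cdots$, read outward from the head, as $\sum_{i\ge1}2\sigma_i(2G)^{-i}\in[0,1]$. Prepending $\sigma$ applies $\psi_\sigma$ to the code. Follow the paths of an infinite computation. On each bundle, choose the distribution whose mean label consists of the codes before and after the move. The mismatch is always 0, so this is a run.

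Conversely, take any run and drop at most two steps so that it starts at a main vertex. Its steps $0,3,6,\dots$ have label $(0,0)$, so the constant mismatch is 0. Let
$$L_i:=\langle z_{3i+1},\mathrm{in}\rangle,\qquad R_i:=\langle z_{3i+2},\mathrm{in}\rangle.$$
If the $i$-th path is a right move that writes $\omega$ and pops $\sigma$, then $L_{i+1}=\psi_\omega(L_i)$ and $R_i=\psi_\sigma(R_{i+1})$. Left moves are symmetric.

Assign an infinite word $T(x)$ to each $x\in[0,1]$ as follows. If $x\in\psi_\sigma([0,1])$, output $\sigma$ and continue with $\psi_\sigma^{-1}(x)$. If $x$ lies in none of these intervals, output zeros forever. Then $T(\psi_\sigma(x))=\sigma T(x)$ for every $x\in[0,1]$. The configurations with main vertex $v_{3i}$ and half-tapes $T(L_i)$ and $T(R_i)$ therefore form an infinite computation. ∎

### B.4 Proof of Theorem 4.2

Consider the program with vertices $A,B,C,D$ and the following seven edges:

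- Edges $A\to B$, $A\to C$, and $D\to A$, each labeled $(0,0)$.
- Two edges $B\to D$, labeled $(1/6,1/3)$ and $(1/2,1)$.
- Two edges $C\to D$, labeled $(1/2,1/6)$ and $(1,1/3)$.

Every run visits $A$ once in every three steps, so its mismatch is 0. Let $x_i$ be the mean of $\mathrm{in}$ at the $i$-th step into $D$. Runs starting at $A$ correspond to sequences in which, for each $i$,
$$x_i\in[1/6,1/2]\ \text{ and }\ x_{i+1}=2x_i,\qquad\text{or}\qquad x_i\in[1/2,1]\ \text{ and }\ x_{i+1}=x_i/3 .$$
Every point of $[1/6,1]$ has a successor in $[1/6,1]$, so a run exists. A periodic run would give $2^j=3^{j'}$ for non-negative integers with $j+j'>0$, which is impossible. Parts 1 and 3 of Lemma 4.4 complete the proof. ∎
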